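\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\def\e{\mathrm{e}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbf{P}}
\def\X{\mathbf{X}}
\def\T{\mathcal{T}}
\def\KL{\mathrm{KL}}
\def\tr{\mathop{\mathrm{tr}}}

\begin{document}

\title[$L^p$-norms and log-barriers at finite $p$]
{$L^p$-norms and log-barriers at finite $p$:\\ a dimension-free coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre and Zeron identified the minimum of a dual logarithmic barrier with
the Cram\'er transform of the $L^p$-norm approximation of the primal problem.
The approximation and the barrier are both built from integrals, so each
defines a probability measure. We ask how far apart these two measures are
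when $p$ is fixed. For every convex program we bound their transport distance
in terms of the number $m$ of constraints alone, with the optimal order in $m$.
In particular, in any dimension and up to a total cost $O(m)$, a random point
of a polytope is a vector of independent exponential variables, a random point
of an intersection of ellipsoids is Gaussian, and a random point of a
spectrahedron is a Wishart matrix. Finally we determine, up to the additive
constant $3$, the largest possible barrier gap between the barycenter of the
primal measure and the central path.
\end{abstract}

\keywords{Logarithmic barrier function; Cram\'er transform; log-concave
measures; optimal transport}
\subjclass{90C25 90C51 52A23 60E15}
\maketitle

\section{Introduction}

Let $\X\subseteq\R^n$ be a closed convex cone with nonempty interior, and let
$-f,\omega_1,\dots,\omega_m$ be continuous convex functions on $\X$, with
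$m\geq1$. Given $y\in\R^m$, consider the convex program
\[
\P:\quad\sup_x\,\{f(x):x\in\Omega(y)\},\qquad
\Omega(y):=\{x\in\X:\omega(x)\leq y\}.
\]
For a parameter $p>0$, Lasserre and Zeron \cite{LZ} attach two functions to $\P$:
\begin{align}
\label{gp}
\tilde g_p(y)&:=\int_{\Omega(y)}\e^{pf(x)}\,dx,\\
\label{phip}
\phi_p(\lambda;y)&:=\lambda'y+\ln\big\|\e^{f-\lambda'\omega}\big\|_{L^p(\X)}
-\frac1p\sum_{j=1}^m\ln(p\lambda_j),\qquad\lambda>0.
\end{align}
The first is the Laplace approximation of $\P$. For linear, conic and
quadratic programs the second is, up to a constant, the logarithmic barrier
function (LBF) of the dual. They show that $p\min_\lambda\phi_p$ is the
Cram\'er transform of $\tilde g_p$, and that $\min_\lambda\phi_p$ tends to the
optimal value as $p\to\infty$. See \cite{Las} for a recent extension of this
identity. When $f$ and $\omega$ are linear and $\X$ is pointed, we shall also
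use their primal LBF
\begin{equation}\label{psip}
\psi_p(x):=f(x)+\frac1p\Big(-\Delta(x)+\sum_{j=1}^m\ln(y-\omega(x))_j\Big),
\end{equation}
where $\Delta(x):=\ln\int_{\X^*}\e^{-x's}ds$ is the universal barrier of $\X$.
The maximizers $x_p$ of $\psi_p$ form the central path.

We fix $p$ and $y$, and assume throughout that
\begin{equation}\label{ass}
\omega(x)<y\ \text{ for some }x\in{\rm int}\,\X,\qquad
\phi_p(\lambda;y)<\infty\ \text{ for some }\lambda>0.
\end{equation}
Then $\phi_p(\cdot;y)$ has a unique minimizer $\lambda_p$ (Lemma \ref{section}),
and the integrals behind (\ref{gp}) and (\ref{phip}) define two probability
measures,
\begin{align*}
\nu_p(dx)&\propto\e^{pf(x)}\,dx&&\text{on }\Omega(y),\\
\mu_p(dx,dz)&\propto\e^{p(f(x)-\lambda_p'z)}\,dx\,dz
&&\text{on }\{(x,z):x\in\X,\ \omega(x)\leq z\}.
\end{align*}
The measure $\nu_p$ is the one sampled by simulated annealing \cite{KV}. It is
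uniform on the feasible set when $f=0$, and it is rarely explicit. The measure
$\mu_p$ is much simpler. Under $\mu_p$ the point $x$ has density proportional
to $\e^{p(f-\lambda_p'\omega)}$ on the whole cone, and the slacks
$z_j-\omega_j(x)$ are exponential variables, independent of $x$ and of each
other. This suggests the following question.
\begin{quote}
\emph{At a fixed $p$, how well does the minimizer of the barrier describe the
Laplace approximation itself? That is, how far is $\nu_p$ from $\mu_p$?}
\end{quote}

\smallskip
{\bf Contribution.} We show that the distance is bounded in terms of $m$
alone. The bounds do not involve $n$, $p$ or the data, and they need no
hypothesis beyond (\ref{ass}). Below, $\xi$ is a random point with law $\nu_p$,
and
\[
\alpha(t):=|t|-\ln(1+|t|),
\]
which is comparable to $\min(t^2,|t|)$.

$\bullet$ For every convex program, $(\xi,y)$ can be coupled with a sample of
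$\mu_p$ at mean square distance $O(m^2)$ in the local norm of the barrier, and
this order is optimal (Theorem \ref{main}). In the same norm, $\mu_p$ has total
variance $n+m$. The geometric statement behind this is that an isotropic convex
body lies within quadratic Wasserstein distance $O(m)$ of \emph{every} one of
its central sections of codimension $m$.

$\bullet$ For linear, quadratic and semidefinite programs we obtain explicit
bounds that are linear in $m$ (Propositions \ref{lp}, \ref{qp} and \ref{sdp}).
For a linear program, let $u_1,\dots,u_{n+m}$ be the coordinates and slacks of
$\xi$, each divided by its value at $x_p$. Then there are independent standard
exponential variables $E_i$ with
\[
\E\sum_{i=1}^{n+m}\alpha(u_i-E_i)\leq48\,m.
\]
The uniform measure on any intersection of $m$ ellipsoids with nonempty
interior is, after an explicit affine map, within Wasserstein distance
$\sqrt{24m}$ of the standard Gaussian. A uniform random point of any strictly
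feasible bounded spectrahedron of $d\times d$ matrices with $o(d^2)$
constraints, normalized by the analytic center, obeys the Marchenko--Pastur law.

The measure $\nu_p$ is $\mu_p$ conditioned on the null event $\{z=y\}$, so
these are statements of equivalence of ensembles. For polytopes this
description of $\nu_p$ is due to Barvinok and Hartigan \cite{BH}. Barvinok and
Rudelson \cite{BR} used it to estimate the \emph{volume} of an arbitrary
polytope within a factor $\e^{O(m)}$, and theirs is the closest earlier result
that we know. The results on the \emph{law} that we are aware of treat special
bodies, a fixed number of constraints, or regular data
\cite{Cs,DF,CDS,GV}. Barthe and Milman \cite{BM} transfer functional
inequalities to conditioned product measures.

A direct estimate of relative entropy cannot give a bound that is free of $n$.
Already for the Euclidean ball, where $m=1$, the relative entropy with respect
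to the corresponding Gaussian is $\frac12\ln n+O(1)$. Our main tool is instead
Theorem \ref{cond}. For a log-concave measure, it says that conditioning on a
central subspace of codimension $m$ is, in transport cost, essentially no worse
than conditioning on an event of probability $\e^{-6m}$. The proof combines
McCann's interpolation \cite{Mc} with a self-improving inequality between all
the parallel sections.

$\bullet$ Finally, for a linear objective the barycenters $\bar x_p$ of $\nu_p$
form the central path of the entropic barrier \cite{BE,AH}. For linear programs
this path is known to have the same tropical limit as $x_p$ \cite{AAGH}. For
conic programs over a homogeneous cone we prove (Theorem \ref{gap})
\[
p\,\big(\psi_p(x_p)-\psi_p(\bar x_p)\big)\leq(m+1)\ln(m+1)-m+3,
\]
and the value $(m+1)\ln(m+1)-m$ is attained for every $m$.

\section{Main result}

We first treat an arbitrary log-concave measure and return to $\P$ in
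\S\ref{back}.

\subsection{Some preliminary results}\label{prelim}

We use three standard facts. A log-concave function with finite positive
integral decays exponentially. Its marginals are log-concave (Pr\'ekopa's
theorem). Its barycenter is interior to its support.

Let $\mu$ be a probability measure on $\R^n\times\R^m$ with log-concave density
$\rho(x,z)$. Let $Z$ be a random vector with the marginal density
$M(z):=\int\rho(x,z)\,dx$, and let $O$ be the interior of $\{M>0\}$. Then
$Z\in O$ almost surely, and $y:=\E Z\in O$. For $z\in O$, the \emph{section}
$\mu^z$ is the probability measure on $\R^n\times\{z\}$ with density
$\rho(\cdot,z)/M(z)$. Put
\[
V(z):=\ln\sup M-\ln M(z),
\]
a nonnegative convex function. The next lemma is essentially known; the bound
$V(y)\leq m$ is due to Fradelizi \cite{Fr}.

\begin{lemma}\label{moments}
We have $V(y)\leq\E V(Z)\leq m$ and $\E V(Z)^2\leq4m^2$.
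\end{lemma}

\begin{proof}
The first inequality is Jensen's. Let $v(t)$ be the volume of $\{V\leq t\}$.
The lower semicontinuous hull of $V$ vanishes at some point, and contracting
the sublevel sets towards that point shows that $v(t)/t^m$ is nonincreasing.
Let $E$ be a standard exponential variable independent of $Z$. The density of
$V(Z)+E$ is proportional to $v(t)\e^{-t}$, so its ratio to $t^m\e^{-t}/m!$ is
nonincreasing. Hence $V(Z)+E$ is stochastically dominated by a Gamma variable
of shape $m+1$. This gives $\E V(Z)+1\leq m+1$ and
$\E V(Z)^2+2\leq(m+1)(m+2)\leq4m^2+2$.
\end{proof}

For a continuous $h\geq0$ and probability measures $\eta,\tilde\eta$, put
\[
\T_h(\eta,\tilde\eta):=\min\,\{\E\,h(u-\tilde u):u\sim\eta,\
\tilde u\sim\tilde\eta\}.
\]
We call $h:\R^n\times\R^m\to[0,\infty)$ an \emph{admissible cost} if
\begin{itemize}
\item $h$ is even and convex, $h(0)=0$, and $h(tu)\leq t^2h(u)$ for $t\geq1$;
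\item for each $z$, the function $h(\cdot,z)$ is $C^2$ with positive definite
Hessian.
\end{itemize}
Such a cost grows at most quadratically. For $0<s<1$, the first condition gives
\begin{equation}\label{subadd}
h(u+v)\leq s\,h\Big(\frac us\Big)+(1-s)\,h\Big(\frac v{1-s}\Big)
\leq\frac{h(u)}s+\frac{h(v)}{1-s}.
\end{equation}
Optimizing over $s$ shows that $\sqrt h$ is subadditive. By gluing couplings
and using Minkowski's inequality, $\sqrt{\T_h}$ satisfies the triangle
inequality.

Since $\alpha''(t)=(1+|t|)^{-2}$, the function $\sum_i\alpha(u_i)$ satisfies
the first condition and is $C^2$ with positive definite Hessian. The same is
true of $S\mapsto\tr\alpha(S)$ on symmetric matrices: it is $C^2$, and the
eigenvalues of its Hessian are divided differences of $\alpha'$ \cite{LS}.

The next lemma is McCann's proof of Pr\'ekopa's theorem \cite{Mc}, carried out
for the cost $h$.

\begin{lemma}\label{interp}
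Let $h$ be admissible, $z_0,z_1\in O$, $0<r<1$ and $z_r:=(1-r)z_0+rz_1$. Let
$(X_0,z_0)$ and $(X_1,z_1)$ be optimally coupled for
$\T_h(\mu^{z_0},\mu^{z_1})$. Then $(1-r)X_0+rX_1$ has a density, and this
density is at most
\[
\frac{\rho(\cdot,z_r)}{M(z_0)^{1-r}M(z_1)^r}.
\]
\end{lemma}

\begin{proof}
Put $k:=h(\cdot,z_1-z_0)$ and $\rho_i:=\rho(\cdot,z_i)/M(z_i)$. The cost $k$ is
$C^2$ with positive definite Hessian, and $k(x_1-x_0)$ is integrable against
$\rho_0\otimes\rho_1$. In this situation \cite[Theorems 6.2.4 and 6.2.7]{AGS}
state that the optimal coupling is unique and has the form $X_1=T(X_0)$, where
at $\rho_0$-almost every point $T$ has an approximate differential $\nabla T$
that is diagonalizable with nonnegative eigenvalues. Let
$\Gamma\subset\{\rho_0>0\}$ be a Borel set of full measure on which this holds
and over which the graph of $T$ is cyclically monotone for the cost. For Borel
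$B\subset\Gamma$, the area formula gives
\[
\int_B\rho_0\leq\int_{T(B)}\rho_1\leq\int_B\rho_1(T)\det\nabla T.
\]
Thus $\rho_0\leq\rho_1(T)\det\nabla T$ almost everywhere on $\Gamma$.

The map $T_r(x):=(1-r)x+rT(x)$ is injective on $\Gamma$. Indeed, suppose that
$T_r(x)=T_r(\tilde x)$, and put $v=T(x)-x$ and $\tilde v=T(\tilde x)-\tilde x$.
Then $T(x)-\tilde x=(1-r)v+r\tilde v$ and $T(\tilde x)-x=rv+(1-r)\tilde v$.
If $v\neq\tilde v$, strict convexity of $k$ shows that exchanging the two
targets lowers the cost, which is impossible. So $v=\tilde v$ and $x=\tilde x$.

The arithmetic-geometric mean inequality, applied to the eigenvalues, gives
$\det\nabla T_r\geq(\det\nabla T)^r$. By log-concavity, for almost every
$x\in\Gamma$,
\begin{align*}
\rho(T_r(x),z_r)\det\nabla T_r(x)
&\geq\rho(x,z_0)^{1-r}\big[\rho(T(x),z_1)\det\nabla T(x)\big]^r\\
&\geq M(z_0)^{1-r}M(z_1)^r\rho_0(x).
\end{align*}
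Multiply by $\chi(T_r(x))$, where $\chi\geq0$ is Borel, and integrate over
$\Gamma$. As $T_r$ is injective, the integral of the left side is at most
$\int\chi\,\rho(\cdot,z_r)$. This is the assertion.
\end{proof}

We also need the cost of a bounded change of density in four cases. Let $C_N$
be the least constant such that
${\rm Var}_\pi\,\varphi\leq C_N\int|\nabla\varphi|^2d\pi$ for all Lipschitz
$\varphi$ and all log-concave probability measures $\pi$ on $\R^N$ with
identity covariance. Klartag \cite{Kl} proved that $C_N=O(\ln N)$. The
Kannan--Lov\'asz--Simonovits conjecture,
\begin{equation}\label{kls}
\sup_NC_N<\infty,
\end{equation}
has since been proved; see \cite[Theorem 1.1]{BKL} and also \cite{BK}.

Let $G$ be a $d\times(d+1)$ matrix of independent centered Gaussian entries of
variance $1/(d+1)$. The Wishart matrix $W:=GG'$ has mean $I$, and its density
on the positive semidefinite cone is proportional to $\exp(-\frac{d+1}2\tr W)$.

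\begin{lemma}\label{transport}
Let $L\geq0$, and let $\eta,\pi$ be probability measures with
$\eta\leq\e^L\pi$.
\begin{itemize}
\item[(a)] If $\pi$ is standard Gaussian and $h(u)=|u|^2$, then
$\T_h(\eta,\pi)\leq2L$.
\item[(b)] If $\pi$ is a product of standard exponential laws and
$h(u)=\sum_i\alpha(u_i)$, then $\T_h(\eta,\pi)\leq4L$.
\item[(c)] If $\pi$ is the product of the law of $W$ and of standard
exponential laws, and $h(S,u)=(d+1)\tr\alpha(S)+\sum_i\alpha(u_i)$, then
$\T_h(\eta,\pi)\leq80L+2$.
\item[(d)] If $\pi$ is log-concave on $\R^N$ with identity covariance and
$h(u)=|u|^2$, then $\T_h(\eta,\pi)\leq4C_N(L+7)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a)--(c) with $L$ replaced by the relative entropy
$\KL:=\int\ln(d\eta/d\pi)\,d\eta$, which is at most $L$. In this form (a) is
Talagrand's inequality \cite{Ta}. Such bounds pass to products by coupling the
factors one after another and using the chain rule for entropy \cite{Ta}. It
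therefore suffices to treat one exponential factor in (b), and the Wishart
factor in (c).

(b) We follow Talagrand's argument for the two-sided exponential law. By
bounded approximation and lower semicontinuity of $\T_h$, we may assume that
$d\eta/d\pi$ is continuous and lies between two positive constants. The
increasing map from $\pi$ to $\eta$ is then $t+w(t)$, where $w(0)=0$ and $w$
and its derivative $\dot w$ are bounded. Change of variables and integration by
parts give
\[
\KL=\int\big(w-\ln(1+\dot w)\big)d\pi=\int\big(\dot w-\ln(1+\dot w)\big)d\pi
\geq\int\alpha(\dot w)\,d\pi.
\]
The convex conjugate of $\alpha$ is $\alpha^*(b)=\sum_{j\geq2}|b|^j/j$ for
$|b|<1$. With $b=|\alpha'(w)|=|w|/(1+|w|)$ we have
$\alpha(w)=\sum_{j\geq2}(1-1/j)b^j$, and a termwise comparison shows that
$\alpha^*(b/2)\leq\alpha(w)/4$. Integration by parts and Young's inequality
now yield
\[
\int\alpha(w)\,d\pi=\int\alpha'(w)\,\dot w\,d\pi
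\leq2\int\alpha(\dot w)\,d\pi+\frac12\int\alpha(w)\,d\pi.
\]
Hence $\int\alpha(w)\,d\pi\leq4\,\KL$.

(c) Multiply the law of $G$ by the density $(d\eta/d\pi)(GG')$ and apply (a).
This gives a random matrix $D$ with $(G+D)(G+D)'\sim\eta$ and
$(d+1)\E\|D\|_F^2\leq2\,\KL$. Write $G=G_0+G_1$, where $G_0$ is obtained by
truncating the singular values of $G$ at $3$. Then
\[
S:=(G+D)(G+D)'-GG'=(G_0D'+DG_0')+(G_1D'+DG_1'+DD').
\]
The first bracket has Frobenius norm at most $6\|D\|_F$. The second has trace
norm at most $\|G_1\|_F^2+2\|D\|_F^2$. Since $\alpha(t)\leq\min(t^2/2,|t|)$,
inequality (\ref{subadd}) with $s=1/2$ gives
\[
\tr\alpha(S)\leq40\|D\|_F^2+2\|G_1\|_F^2.
\]
The operator norm of $G$ exceeds $2+t$ with probability at most
$\e^{-(d+1)t^2/2}$ \cite[Theorem II.13]{DS}. Therefore
\[
(d+1)\,\E\|G_1\|_F^2\leq d(d+1)\int_0^\infty2t\,\e^{-(d+1)(1+2t)/2}dt
\leq\frac2\e<1,
\]
and (c) follows.

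(d) The Poincar\'e inequality implies $\int\e^{\varphi/\sqrt{C_N}}d\pi\leq3$
for every centered $1$-Lipschitz function $\varphi$ \cite[\S4]{BL}. By Jensen's
inequality and Kantorovich duality, every probability measure bounded by
$\e^t\pi$ is within distance $\sqrt{C_N}(t+\ln3)$ of $\pi$ in the Wasserstein
metric $W_1$.

Start from $\eta_0=\eta$ and $\pi_0=\pi$. Suppose that $\eta_k\leq2^k\e^L\pi$
and $\pi_k\leq2^k\pi$ are probability measures. Then
$W_1(\eta_k,\pi_k)\leq d_k:=\sqrt{C_N}(L+2k+3)$. By Markov's inequality, an
optimal coupling is the average of two probability measures $\gamma_k$ and
$\tilde\gamma_k$, with $\gamma_k$ carried by $\{|u-\tilde u|\leq2d_k\}$. Let
$\eta_{k+1}$ and $\pi_{k+1}$ be the marginals of $\tilde\gamma_k$. They are at
most $2\eta_k$ and $2\pi_k$, so the construction continues. The measure
$\sum_{k\geq0}2^{-k-1}\gamma_k$ couples $\eta$ and $\pi$. Since
$\sum_k2^{-k-1}k^2=3$, its cost is at most
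\[
4\sum_{k\geq0}2^{-k-1}d_k^2\leq4C_N(L+3+2\sqrt3)^2\leq4C_N(L+7)^2.\qedhere
\]
\end{proof}

\subsection{Sections of a log-concave measure}

The section $\mu^y$ is singular with respect to $\mu$, so Lemma
\ref{transport} does not apply to it. The next theorem removes this obstacle.

\begin{theorem}\label{cond}
Let $\mu$ and $y=\E Z$ be as in \S\ref{prelim}, and let $h$ be an admissible
cost. Let $\Theta$ be a polynomial of degree at most $2$ with nonnegative
coefficients. Assume that $\T_h(\eta,\mu)\leq\Theta(L)$ for all $L\geq0$ and
all probability measures $\eta\leq\e^L\mu$. Then
\[
\T_h(\mu^y,\mu)\leq2\,\Theta(6m).
\]
\end{theorem}

\begin{proof}
We estimate all the sections at once. Put
\[
D(z):=\T_h(\mu^z,\mu)^{1/2},\qquad\bar D:=\big(\E D(Z)^2\big)^{1/2}.
\]
These numbers are finite, as one sees from independent couplings, because $h$
grows at most quadratically.

Fix $z_0\in O$ and let $r:=1/49$. Draw $Z$. Given $Z=z$, draw $(u_0,u_1)$ from
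the optimal coupling of $\mu^{z_0}$ and $\mu^z$, which depends measurably on
$z$ \cite[Corollary 5.22]{Vi}. Let $\eta$ be the law of $(1-r)u_0+ru_1$. We
compare $\eta$ first with $\mu$ and then with $\mu^{z_0}$.

Let $\chi\geq0$ be Borel, and write $z_r=(1-r)z_0+rz$. Lemma \ref{interp},
followed by the change of variable $z\mapsto z_r$, gives
\begin{align*}
\int\chi\,d\eta
&\leq\int_O\Big(\frac{M(z)}{M(z_0)}\Big)^{1-r}
\int\chi(x,z_r)\rho(x,z_r)\,dx\,dz\\
&\leq r^{-m}\,\e^{V(z_0)}\int\chi\,d\mu.
\end{align*}
Since $\ln49<4$, the hypothesis yields
\begin{equation}\label{step1}
\T_h(\eta,\mu)\leq\Theta(4m+V(z_0)).
\end{equation}

Next, $u_0$ has law $\mu^{z_0}$, and $h(ru)\leq rh(u)$ by convexity. Hence
\[
\T_h(\mu^{z_0},\eta)\leq r\,\E\,h(u_1-u_0)=r\,\E\,\T_h(\mu^{z_0},\mu^Z)
\leq r\,\E\big(D(z_0)+D(Z)\big)^2,
\]
and Minkowski's inequality gives
\begin{equation}\label{step2}
\T_h(\mu^{z_0},\eta)^{1/2}\leq\tfrac17\big(D(z_0)+\bar D\big).
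\end{equation}
Combining (\ref{step1}) and (\ref{step2}) by the triangle inequality, we obtain
\begin{equation}\label{self}
6\,D(z_0)\leq\bar D+7\,\Theta(4m+V(z_0))^{1/2},\qquad z_0\in O.
\end{equation}

By Lemma \ref{moments}, $4m+V(Z)$ has $L^2$-norm at most $6m$, so
$\E\,\Theta(4m+V(Z))\leq\Theta(6m)$. Put $z_0=Z$ in (\ref{self}) and take
$L^2$-norms. As $\bar D$ is finite, this gives
$\bar D\leq\frac75\Theta(6m)^{1/2}$. Now put $z_0=y$ in (\ref{self}) and use
$V(y)\leq m$. The result is $D(y)\leq\frac75\Theta(6m)^{1/2}$, and
$(7/5)^2<2$.
\end{proof}

\subsection{$L^p$-norm approximations: the primal against the dual}\label{back}

We return to $\P$ under assumption (\ref{ass}). For a probability measure
$\mu$, let
\[
I_\mu(u):=\sup_\theta\Big\{\theta'u-\ln\int\e^{\theta'w}\,d\mu(w)\Big\}
\]
be its Cram\'er transform, in the convex convention. Recall that a pointed
cone is \emph{homogeneous} if its linear automorphisms act transitively on its
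interior. Orthants, Lorentz cones, semidefinite cones and their products are
homogeneous.

\begin{lemma}\label{section}
{\rm(a)} The function $\phi_p(\cdot;y)$ has a unique minimizer $\lambda_p$. The
measure $\mu_p$ is log-concave, $\int z\,d\mu_p=y$, and the section $\mu_p^y$
is the law of $(\xi,y)$, where $\xi\sim\nu_p$.

{\rm(b)} Suppose that $f(x)=c'x$, $\omega(x)=Ax$ and $\X$ is homogeneous. Then
$\psi_p$ has a unique maximizer $x_p$, the barycenter of $\mu_p$ is $(x_p,y)$,
and on the domain of $\psi_p$,
\[
I_{\mu_p}(x,y)=p\,\big(\psi_p(x_p)-\psi_p(x)\big).
\]
\end{lemma}

\begin{proof}
(a) As in \cite{LZ}, integration in $z$ shows that
\[
\e^{p\phi_p(\lambda;y)}=\int_{x\in\X,\ \omega(x)\leq z}
\e^{pf(x)-p\lambda'(z-y)}\,dx\,dz,
\]
and the integral is infinite unless $\lambda>0$. The integrand is log-concave,
so it decays exponentially whenever it is integrable. Hence $\phi_p(\cdot;y)$
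has an open domain, on which it is smooth and strictly convex. It is lower
semicontinuous by Fatou's lemma. It tends to $+\infty$ with $|\lambda|$,
because by (\ref{ass}) the domain of integration contains a ball centered at
some point $(x,y)$. So there is a unique minimizer, and the equation
$\nabla\phi_p(\lambda_p;y)=0$ reads $\int z\,d\mu_p=y$. On $\{z=y\}$ the density
of $\mu_p$ is proportional to $\e^{pf}1_{\Omega(y)}$.

(b) Use the variable $u=(x,s)$, where $s=z-Ax$. Then $\mu_p$ has density
proportional to $\e^{-v'u}$ on the homogeneous cone $K=\X\times\R^m_+$, with
$v=p(A'\lambda_p-c,\lambda_p)$. Up to a constant, $I_{\mu_p}$ equals
$v'u+F(u)$, where
\[
F(u):=\sup_\theta\Big\{-\theta'u-\ln\int_K\e^{-\theta'w}dw\Big\}.
\]
Applying an automorphism $B$ of $K$ to $u$ lowers both $F(u)$ and
$\Delta(x)-\sum_j\ln s_j$ by $\ln|\det B|$. By homogeneity, these two functions
differ by a constant on the interior of $K$. On $\{z=y\}$ we have
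$v'u=p\lambda_p'y-pc'x$, so $I_{\mu_p}(x,y)+p\psi_p(x)$ is constant. Finally,
$I_{\mu_p}$ is nonnegative and vanishes exactly at the barycenter of $\mu_p$,
which lies on $\{z=y\}$ by (a).
\end{proof}

Let $\Sigma_p$ be the covariance matrix of $\mu_p$, and define the \emph{local
norm} by $\|u\|_{\rm loc}^2:=u'\Sigma_p^{-1}u$. The matrix $\Sigma_p^{-1}$ is
the Hessian of $I_{\mu_p}$ at the barycenter. In case (b) this is therefore the
usual local norm of the barrier at the central path.

\begin{theorem}\label{main}
For every convex program satisfying (\ref{ass}), there is a coupling of
$\xi\sim\nu_p$ and $u\sim\mu_p$ such that
\begin{equation}\label{mainbound}
\E\,\|(\xi,y)-u\|_{\rm loc}^2\leq8\,C_{n+m}(6m+7)^2\leq C\,m^2,
\end{equation}
where $C$ is a universal constant. Conversely, for all $n$, $m$ and $p$ there
is a linear program for which the left side is at least $(m-1)^2/4$ under every
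coupling.
\end{theorem}

\begin{proof}
The cost $h=\|\cdot\|_{\rm loc}^2$ is admissible. By Lemma \ref{transport}(d),
$\mu_p$ satisfies the hypothesis of Theorem \ref{cond} with
$\Theta(L)=4C_{n+m}(L+7)^2$. Lemma \ref{section}(a) then gives the first
inequality, and (\ref{kls}) gives the second.

For the converse, maximize $-(x_2+\dots+x_n)$ over $\R^n_+$ subject to the
constraint $x_1\leq1$, repeated $m$ times. Under $\mu_p$ the variable
$(m+1)x_1$ is standard exponential. Having variance $1$, this linear form is
$1$-Lipschitz for the local norm. Its mean is $1$ under $\mu_p$ and $(m+1)/2$
under $\nu_p$.
\end{proof}

\begin{rem}
The same proof bounds by $Cm^2$ the squared Wasserstein distance between any
isotropic log-concave measure and its section by any subspace of codimension
$m$. This bound and the second inequality in (\ref{mainbound}) are the only
results of the paper that use (\ref{kls}).
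\end{rem}

In the next three examples $\mu_p$ is explicit, and a cost adapted to it gives
a bound that is linear in $m$.

\begin{ex}[Linear programming]
Let $\X=\R^n_+$, $f(x)=c'x$ and $\omega(x)=Ax$. For $\xi\sim\nu_p$ put
\[
u_i:=\frac{\xi_i}{(x_p)_i}\quad(i\leq n),\qquad
u_{n+j}:=\frac{(y-A\xi)_j}{(y-Ax_p)_j}\quad(j\leq m).
\]
\end{ex}

\begin{prop}\label{lp}
One can couple $\xi$ with independent standard exponential variables
$E_1,\dots,E_{n+m}$ so that $\E\sum_i\alpha(u_i-E_i)\leq48m$. Consequently, for
$0<\varepsilon\leq1$, all but at most $192m/\varepsilon^2$ of the variables
$u_i$ are within $W_1$-distance $\varepsilon$ of the standard exponential law.
\end{prop}

\begin{proof}
Under $\mu_p$ the coordinates of $(x,z-Ax)$ are independent and exponential. By
Lemma \ref{section}(b), their means are the coordinates of $(x_p,y-Ax_p)$.
Divide by these means, and use the cost of Lemma \ref{transport}(b) in the
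resulting coordinates. Theorem \ref{cond} applies with $\Theta(L)=4L$. The last
assertion follows from Jensen's inequality and
$\alpha(\varepsilon)\geq\varepsilon^2/4$.
\end{proof}

For the program in the proof of Theorem \ref{main}, the term $i=1$ alone is at
least $\alpha((m-1)/2)$. So the order $m$ is optimal.

\begin{ex}[Quadratic programming]
Let $\X=\R^n$, $f(x)=-x'Q_0x-2c_0'x$ and $\omega_j(x)=x'Q_jx+2c_j'x$, with all
$Q_j\succeq0$. Put
\[
Q:=Q_0+\sum_j(\lambda_p)_jQ_j,\qquad b:=c_0+\sum_j(\lambda_p)_jc_j.
\]
Here $Q\succ0$, because $\phi_p(\lambda_p;y)$ is finite. When $f=0$, this
example covers the uniform measure on an intersection of $m$ ellipsoids.
\end{ex}

\begin{prop}\label{qp}
One can couple $\xi\sim\nu_p$ with a standard Gaussian vector $\zeta$ so that
\[
\E\,\big|(2pQ)^{1/2}(\xi+Q^{-1}b)-\zeta\big|^2\leq24m.
\]
\end{prop}

\begin{proof}
The cost $h(x,z)=2p\,x'Qx$ is admissible, and $\T_h$ depends only on the
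$x$-marginals of its arguments. The $x$-marginal of $\mu_p$ is Gaussian with
mean $-Q^{-1}b$ and covariance $(2pQ)^{-1}$. By Lemma \ref{transport}(a),
Theorem \ref{cond} applies with $\Theta(L)=2L$.
\end{proof}

If $n=1$, $f=0$ and the constraint $x^2\leq1$ is repeated $m$ times, then
$2pQ=2m+1$. The left side is then at least $(\sqrt{(2m+1)/3}-1)^2$, so again
the order $m$ is optimal.

\begin{ex}[Semidefinite programming]
Let $\X$ be the cone of $d\times d$ positive semidefinite matrices, and let $f$
and $\omega$ be linear. Up to a constant, $\Delta(x)=-\frac{d+1}2\ln\det x$.
For $\xi\sim\nu_p$ put $U:=x_p^{-1/2}\xi\,x_p^{-1/2}$.
\end{ex}

\begin{prop}\label{sdp}
One can couple $\xi$ with the Wishart matrix $W$ so that
\begin{equation}\label{wish}
(d+1)\,\E\tr\alpha(U-W)\leq1000\,m.
\end{equation}
Hence, along any sequence of such programs with $d\to\infty$:
\begin{itemize}
\item[(i)] if $m=o(d^2)$, the empirical spectral distribution of $U$ converges
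in probability to the law $\frac1{2\pi}\sqrt{(4-t)/t}\,dt$ on $[0,4]$;
\item[(ii)] if $m=o(d)$, then $\|\E U-I\|_F\to0$.
\end{itemize}
\end{prop}

\begin{proof}
Under $\mu_p$ the matrix $x$ has a log-linear density on $\X$, and its mean is
$x_p$ by Lemma \ref{section}(b). Thus $x_p^{-1/2}x\,x_p^{-1/2}$ has the law of
$W$. The slacks, divided by their means, are independent standard exponentials.
By Lemma \ref{transport}(c), Theorem \ref{cond} applies with
$\Theta(L)=80L+2$. This gives (\ref{wish}), since $960m+4\leq1000m$.

By Lidskii's inequality, the $W_1$-distance between the spectral distributions
of $U$ and $W$ is at most $d^{-1}\tr|U-W|$. By Jensen's inequality,
\[
\alpha\big(d^{-1}\,\E\tr|U-W|\big)\leq\frac{1000\,m}{d(d+1)}.
\]
So (i) follows from the Marchenko--Pastur theorem for $W$. Since
$\alpha(t)/t^2$ decreases in $|t|$, we have $\alpha(\|S\|_F)\leq\tr\alpha(S)$.
Jensen's inequality then gives $\alpha(\|\E U-I\|_F)\leq1000m/(d+1)$, which
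proves (ii).
\end{proof}

\begin{rem}
Propositions \ref{lp} and \ref{sdp} remain true, with the slacks deleted, for
$m<n$ independent equality constraints $Ax=y$. Indeed, suppose that $x_p$
maximizes $c'x-\Delta(x)/p$ under these constraints, with multiplier $\lambda$.
The probability measure proportional to $\e^{p(c-A'\lambda)'x}$ on $\X$ has
barycenter $x_p$, and Theorem \ref{cond} applies in linear coordinates whose
last block is $Ax$. For $c=0$ and a bounded feasible set, $\xi$ is uniform and
$x_p$ is the analytic center. For instance, in a $k\times l$ transportation
polytope with arbitrary positive margins, the mean cost per entry is at most
$48(1/k+1/l)$.

In this form both thresholds in Proposition \ref{sdp} are optimal. Take $c=0$
and impose $\tr x=d$. If we also require the first
$\lfloor\varepsilon d\rfloor$ rows of $x$ to be those of $I$, then
$m\leq\varepsilon d^2+1$, $x_p=I$, and $\lfloor\varepsilon d\rfloor$
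eigenvalues of $U$ equal $1$. If instead we require $x_{1j}=0$ for $j\geq2$,
then $m=d$ and $x_p=I$, while $\E U_{11}=d/(1+d(d-1)/2)\to0$.
\end{rem}

\subsection{The barycenter and the central path}

Let $\bar x_p:=\E\xi$. The costs used so far stay bounded when a slack tends to
$0$, so they do not control $\psi_p(\bar x_p)$, and a separate argument is
needed. Put
\[
\kappa_m:=(m+1)\ln(m+1)-m=\max_{\sigma\geq0}\,\{(m+1)\ln(1+\sigma)-\sigma\}.
\]
We use two known facts about a centered real log-concave variable $Y$ of
variance $\sigma^2>0$:
\begin{equation}\label{onedim}
{\rm Prob}(|Y|\geq a\sigma)\leq\e^{1-a}\quad(a\geq0),\qquad
|\E Y^3|\leq2\sigma^3.
\end{equation}
See \cite[\S5]{LV} and \cite[Lemma 2]{BE}, respectively.

\begin{lemma}\label{rate}
Let $\mu$ and $y$ be as in \S\ref{prelim}, and let $\bar u$ be the barycenter
of $\mu^y$. Then $I_\mu(\bar u)\leq\kappa_m+3$.
\end{lemma}

\begin{proof}
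Translate $\mu$ so that its barycenter is $0$; then $y=0$. Let $\ell$ be a
linear form with $\Lambda:=\ln\int\e^\ell d\mu<\infty$, and put
$\tau:=\ell(\bar u)$. We must show that $\tau-\Lambda\leq\kappa_m+3$. Since
$\Lambda\geq0$, we may assume $\tau>0$, so that $\ell(\cdot,0)\neq0$. Let
$\sigma^2$ be the variance of $\ell$ under $\mu^0$, and put
\[
\delta:=\ln M(0)-\E\ln M(Z)=\E V(Z)-V(0)\geq0.
\]

\emph{Step 1: $\tau\leq(\delta+2)\sigma$.} The function
$R(s,z):=\int_{\ell(x,z)\leq s}\rho(x,z)\,dx$ is log-concave, and it is
positive near $(0,0)$. Hence $\ln R(s,z)\leq\ln R(0,0)+as+\beta'z$ for some
$a$ and $\beta$. Let $u=(x,Z)$ have law $\mu$. The ratio $R(\ell(u),Z)/M(Z)$ is
the conditional distribution function of $\ell(u)$ evaluated at $\ell(u)$, so
it is uniform on $[0,1]$. Taking the expectation of its logarithm, we get
\begin{equation}\label{grun}
-1\leq\ln R(0,0)-\E\ln M(Z)=\ln\mu^0(\ell\leq0)+\delta.
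\end{equation}
(With $m$ in place of $\delta$, this is the Gr\"unbaum inequality for sections
of \cite{MNRY,MSZ}.) By (\ref{onedim}),
$\mu^0(\ell\leq0)\leq\e^{1-\tau/\sigma}$, and the claim follows.

\emph{Step 2: a lower bound on $\Lambda$.} Let
$k(s):=\ln\int\e^{s(\ell-\tau)}d\mu^0$. It is finite on $[0,1]$, because $\rho$
and $\e^\ell\rho$ decay exponentially. Exponential tilts of $\mu^0$ are
log-concave, so (\ref{onedim}) gives $|k'''|\leq2(k'')^{3/2}$. Therefore
$k''(s)\geq\sigma^2/(1+s\sigma)^2$. Since $k(0)=k'(0)=0$, we obtain
$k(1)\geq\alpha(\sigma)$.

The function $J(z):=\int\e^{\ell(x,z)}\rho(x,z)\,dx$ is log-concave, and we
have just shown that $J(0)\geq M(0)\e^{\tau+\alpha(\sigma)}$. Put
$\tau(z):=\int\ell\,d\mu^z$. Then $J(z)\geq M(z)\e^{\tau(z)}$ on $O$, and
$\E\tau(Z)=0$. So for $0<r\leq1$,
\begin{align*}
\e^\Lambda=r^m\int J(rz)\,dz&\geq r^mJ(0)^{1-r}\int J(z)^r\,dz\\
&\geq r^mJ(0)^{1-r}\,\E\big[M(Z)^{r-1}\e^{r\tau(Z)}\big]\\
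&\geq r^m\exp\big((1-r)(\delta+\tau+\alpha(\sigma))\big),
\end{align*}
where the last step is Jensen's inequality.

\emph{Step 3: the choice of $r$.} Put $B:=(\delta+3)(1+\sigma)$. By Step 1,
$\delta+\tau+\alpha(\sigma)\leq B$. By Step 2,
\[
\tau-\Lambda\leq-m\ln r+rB-\delta-\alpha(\sigma).
\]
If $B\geq m$, take $r=m/B$. The right side becomes
\[
\Big[m\ln\frac{\delta+3}m+m-\delta\Big]+\big[(m+1)\ln(1+\sigma)-\sigma\big]
\leq3+\kappa_m,
\]
where we used $\ln t\leq t-1$ in the first bracket. If $B<m$, then
$\tau-\Lambda\leq\tau<m\leq\kappa_m+3$. The last inequality holds because
$t\ln t-2t+5\geq5-\e>0$, applied with $t=m+1$.
\end{proof}

\begin{theorem}\label{gap}
Let $f$ and $\omega$ be linear, let $\X$ be homogeneous, and assume
(\ref{ass}). Then
\[
0\leq\psi_p(x_p)-\psi_p(\bar x_p)\leq\frac{\kappa_m+3}p.
\]
For all $n$, $m$ and $p$, there is a linear program for which this difference
equals $\kappa_m/p$.
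\end{theorem}

\begin{proof}
The inequalities follow from Lemma \ref{section} and Lemma \ref{rate}. For the
last assertion, maximize $-(x_1+\dots+x_n)$ over $\R^n_+$ subject to the
constraint $-x_1\leq0$, repeated $m$ times. Then
\[
p\,\psi_p(x)=m\ln x_1+\sum_{i=1}^n(\ln x_i-px_i).
\]
All coordinates of $\bar x_p$ and $x_p$ equal $1/p$, except that
$(x_p)_1=(m+1)/p$. The difference is therefore $\kappa_m/p$.
\end{proof}

We do not know whether the additive constant $3$ in Theorem \ref{gap} can be
removed.

\end{document}
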